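\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\Ts}{\Theta^\star}
\newcommand{\hT}{\widehat{\Theta}}
\newcommand{\Risk}{\mathsf{Risk}}
\newcommand{\Opt}{\mathsf{Opt}}
\newcommand{\Cat}{\mathsf{C}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\nm}[1]{\lVert #1\rVert}
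\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Implicit Bias, Sample Complexity and Benign Overfitting\\
of Feedback Alignment in Matrix Sensing}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback alignment trains a network with fixed feedback matrices in place of the
transposed weights used by backpropagation. Garg and Vempala asked what implicit
regularization this rule has in overparameterized matrix sensing, and how it compares
with gradient descent. We answer this question for linear networks of every depth $L$,
trained in continuous time from a small initialization with well-conditioned feedback.
For arbitrary measurements, feedback alignment minimizes the Schatten norm of exponent
$2^L/(2^L-1)$ among interpolants, up to a dimension-free factor. At any fixed depth, the
number of Gaussian measurements it needs to learn a $d\times d$ matrix of rank $r$ to
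constant accuracy is of order $dr(d/r)^{2^{1-L}}$. Two layers therefore need $d^{3/2}$
samples at rank one, where gradient descent needs $d$, and depth $\log\log d$ closes this
gap up to logarithmic factors. When the feedback is nearly isometric, we find the
limiting learning curve in closed form for targets with equal singular values, and we
prove that interpolating noisy labels is consistent whenever the sample size is far
above this threshold and far below $d^2$.
\end{abstract}

\tableofcontents

\section{Introduction}

Learning without weight transport, in which the hidden units of a network never see the
weights above them, is a central topic in the study of biologically plausible learning.
Its best-known instance is feedback alignment \cite{LCTA16,Nok16}, which sends the error
backwards through fixed matrices. The theory of this rule has mostly asked whether it
reduces the loss and how the weights come to align with the feedback, both in linear
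networks \cite{LCTA16,BSL18,GMG21,GV22} and in nonlinear ones \cite{RdOG21,SXL21,RK24}.

For gradient descent, a separate literature asks which of the many solutions that fit the
data is selected. Its standard test case is matrix sensing with a factorized model
\cite{GWB17,ACHL19,RC20,LLL21}. There, gradient descent from a small initialization
learns a well-conditioned $d\times d$ matrix of rank $r$ from about $dr^2$ random
measurements, with no constraint on the rank \cite{LMZ18,SS21,SSX23}. The choice of
solution also decides whether fitting noisy labels is harmless. Such benign overfitting
has been established for interpolants of minimum Euclidean norm \cite{BLLT20}, of minimum
$\ell_p$ norm \cite{DRSY22,ALSS26}, and for more general norms \cite{KZSS21,BS26}.

Garg and Vempala \cite[Section~6]{GV22} posed the problem of understanding the implicit
regularization of feedback alignment in overparameterized matrix sensing, and of
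comparing it with that of gradient descent. In this problem we observe pairs
$(A_i,y_i)\in\R^{d\times d}\times\R$ for $i=1,\ldots,n$, and predict $y_i$ by
$\ip{A_i}{\Theta}$, where $\Theta=W_L\cdots W_1$ is a linear network of depth $L$.
Gradient flow on the squared loss carries the error to layer $\ell$ through the matrix
$(W_L\cdots W_{\ell+1})^\top$. Feedback alignment uses a fixed matrix $F_\ell$ instead,
with $F_L=I_d$:
\begin{align}\label{e:fa}
\dot W_\ell=F_\ell\,E\,(W_{\ell-1}\cdots W_1)^\top,\qquad
E:=\frac1n\sum_{i=1}^n\bigl(y_i-\ip{A_i}{\Theta}\bigr)A_i .
\end{align}
The closest earlier results concern other versions of these dynamics. Garg and Vempala
treat two layers and a fully observed matrix. Girotti, Mitliagkas and Gidel \cite{GMG21}
allow any depth, in cases where the equations split into scalar ones, and they study the
order in which components are learned. Robertson and Koyejo \cite{RK24} derive a
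conservation law for ReLU networks, and report benign overfitting in experiments as a
phenomenon that remains to be explained. We know of no earlier bound on the test error of
\eqref{e:fa} with fewer measurements than unknowns.

In this paper we identify the regularizer and work out its statistical consequences. For
any measurements, the solution of \eqref{e:fa} fits the data while minimizing, up to a
dimension-free factor, the Schatten norm of exponent
\[
p=\frac{2^L}{2^L-1}.
\]
For Gaussian measurements we prove upper and lower bounds which show that, at fixed
depth, the sample complexity is of order $n_\star=dr(d/r)^{2^{1-L}}$. This is
$d^{3/2}r^{1/2}$ with two layers and $d^{5/4}r^{3/4}$ with three. When the feedback is
nearly isometric we obtain two sharper results: an exact learning curve at the scale
$n\asymp n_\star$, and benign overfitting throughout the range $n_\star\ll n\ll d^2$.
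Finally, we show that the bias does not produce low rank. From zero initialization, exact
recovery is impossible unless $n>(d-r)^2$.

Our analysis follows one scalar, the size of the last layer. An invariant due to Lillicrap
et al.\ \cite{LCTA16} fixes the symmetric part of each layer in terms of the layer below.
The antisymmetric part depends on the whole trajectory, and we never compute it. Instead
we give each layer its own Schatten norm, doubling the exponent at each step down from the
output. The last layer then controls all of these norms, and H\"older's inequality
combines them into the Schatten $p$-norm of the product. Reducing the risk of a trained
linear network to one scale parameter, set by the cost of fitting the noise, is a technique
of \cite{CLB22}. There the parameter has a closed form, while here it is located by a
differential inequality.

That inequality (Lemma~\ref{l:comparison}) is the main technical step. A constant-factor
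bound on the norm is too weak to give benign overfitting, for which the factor must tend
to one. We show that if the labels are hard to fit, then the flow must dissipate nearly all
of its available energy while the network is still small. Almost none is left for the
antisymmetric parts, at any later time.

Section~\ref{s:prelim} describes the model and Section~\ref{s:main} states the results.
The four theorems are proved in Section~\ref{s:proofs}, and the bound on the rank in
Section~\ref{s:rank}. Section~\ref{s:discussion} lists what remains open. The appendices
state the published results that we use.

\section{Preliminaries}\label{s:prelim}

\subsection{Notation}

We write $\nm{v}$ for the Euclidean norm of a vector and $\ip{M}{N}=\Tr(M^\top N)$. For
$s\ge1$, the Schatten norm $\nm{M}_s$ is the $\ell_s$ norm of the singular values of $M$.
The Frobenius norm is $\nm{M}_F=\nm{M}_2$, and $\nm{M}_{op}$ is the operator norm. An empty
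product of matrices is the identity. The depth is $L\ge2$, and throughout
\[
q:=2^L,\qquad p:=\frac{q}{q-1},
\]
so that $\nm{\cdot}_p$ and $\nm{\cdot}_q$ are dual norms.

\subsection{The setting}

Define $\cA:\R^{d\times d}\to\R^n$ and $\by\in\R^n$ by
$(\cA\Theta)_i=\ip{A_i}{\Theta}/\sqrt n$ and $\by_i=y_i/\sqrt n$, and let $\cA^*$ be the
adjoint of $\cA$. The residual is $\be(t):=\by-\cA\Theta(t)$. Thus $\nm{\be}^2$ is the mean
squared training error and $E=\cA^*\be$.

The weights are $W_\ell\in\R^{m_\ell\times m_{\ell-1}}$, where $m_0=m_L=d$ and all hidden
widths are at least $d$. The feedback matrices are $F_\ell\in\R^{m_\ell\times d}$. In the
original rule \cite{LCTA16} each $F_\ell$ is a product of layerwise feedback matrices, and
in the direct variant \cite{Nok16} the $F_\ell$ are chosen separately. Equation~\eqref{e:fa}
covers both. We measure the feedback and the initialization by
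\begin{align}\label{e:params}
\kappa:=\prod_{\ell=1}^{L}\nm{F_\ell}_{op},\qquad
\alpha:=(L+1)\max_{\ell}\nm{W_\ell(0)}_F^{2^{1-\ell}},\qquad
\omega:=(2q\alpha)^{q-1}.
\end{align}
We use the following assumptions:
\begin{enumerate}[label=(A.\arabic*)]
\item\label{a:feedback} $F_\ell^\top F_\ell\succeq I_d$ for every $\ell$;
\item\label{a:init} the initialization satisfies $\omega\le1/d$;
\item\label{a:target} the target $\Ts\in\R^{d\times d}$ has rank at most $r$, and
$\nm{\Ts}_F=1$;
\item\label{a:data} the $A_i$ have independent standard Gaussian entries, and
$y_i=\ip{A_i}{\Ts}+\xi_i$, where the $\xi_i\sim\mathcal N(0,\sigma^2)$ are independent of
each other and of the $A_i$, and $\sigma\ge0$;
\item\label{a:over} $n\le d^2/16$.
\end{enumerate}
We put $\bxi:=(\xi_1,\ldots,\xi_n)/\sqrt n$. We call the target \emph{flat} if it has $r$
singular values equal to $r^{-1/2}$. When $r=1$, every target is flat.

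For feedback of full column rank, \ref{a:feedback} is a normalization. Indeed, given
positive $s_1,\ldots,s_{L-1}$ and $s_L=1$, there are positive $\tau,\gamma_1,\ldots,\gamma_L$
with $\gamma_\ell=\tau s_\ell\gamma_1\cdots\gamma_{\ell-1}$ and $\prod_\ell\gamma_\ell=1$.
The weights $\gamma_\ell W_\ell(t/\tau)$ then solve \eqref{e:fa} with feedback $s_\ell F_\ell$
and have the same product. So $\kappa$ should be read as the product of the condition
numbers of the $F_\ell$. It equals one for feedback with orthonormal columns. For Gaussian
feedback at fixed depth, with hidden widths at least $m$ and $m/d$ large,
Theorem~\ref{t:ds} gives $\kappa=1+O(\sqrt{d/m})$ with high probability.

Assumption~\ref{a:init} holds if every $\nm{W_\ell(0)}_F$ is at most $c\,d^{-2/3}$, for a
constant $c$ that depends on $L$. It includes zero initialization, which, unlike for
gradient flow, is not a stationary point of \eqref{e:fa}.

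The excess risk on a fresh pair $(A,y)$ is
\[
\Risk(\Theta):=\E\bigl[(y-\ip{A}{\Theta})^2\bigr]-\sigma^2=\nm{\Theta-\Ts}_F^2,
\]
so the zero predictor has excess risk one. A \emph{limit point} $\hT$ is any accumulation
point of $\Theta(t)$ as $t\to\infty$.

\begin{definition}
For $v$ in the range of $\cA$, the cost of fitting $v$ is
$\Opt(v):=\min\{\nm{V}_p:\cA V=v\}$.
\end{definition}

\begin{definition}
The critical sample size is $n_\star:=dr\,(d/r)^{2/q}$.
\end{definition}

\section{Main results}\label{s:main}

Our first theorem describes the implicit bias. It holds for all measurements and all
initializations.

\begin{theorem}\label{t:bias}
Assume \ref{a:feedback}, and let $\by$ be in the range of $\cA$. Then the solution of
\eqref{e:fa} exists for all $t\ge0$, the weights are bounded, $\be(t)\to0$, and
\[
\nm{\Theta(t)}_p\le\kappa q\,\bigl(3\,\Opt(\by)+\omega\bigr)\qquad\text{for all }t\ge0 .
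\]
From zero initialization, every limit point satisfies
$\Opt(\by)\le\nm{\hT}_p\le\kappa q\,\Opt(\by)$.
\end{theorem}

The exponent is $4/3$ for two layers and $8/7$ for three. It approaches the exponent of the
nuclear norm exponentially fast in the depth.

\begin{remark}
For diagonal measurements, zero initialization and $\kappa=1$, the minimization is exact.
Let $Z$ be the diagonal solution of $\dot Z=\cA^*(\by-q\cA((Z/2)^{q-1}))$ with $Z(0)=0$, and
put $F_0=I_d$. By substitution, $W_\ell=2F_\ell(Z/2)^{2^{\ell-1}}F_{\ell-1}^\top$ solves
\eqref{e:fa}, and $\Theta=q(Z/2)^{q-1}$. The scalar form of this relation between the layers
appears in \cite{GMG21}. Since $Z$ is in the range of $\cA^*$, at a limit point every
interpolant $V$ satisfies
$\nm{\hT}_p\nm{Z}_q=\ip{\hT}{Z}=\ip{V}{Z}\le\nm{V}_p\nm{Z}_q$. Hence $\nm{\hT}_p=\Opt(\by)$.
\end{remark}

The next theorem shows that $n_\star$ is the sample complexity.

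\begin{theorem}\label{t:threshold}
Under \ref{a:feedback}--\ref{a:over}, there are absolute constants $c_0,c_1,c_2$ such that the
following hold with probability at least $1-c_0e^{-c_1n}$.
\begin{enumerate}[label=(\alph*)]
\item Every limit point satisfies
\[
\Risk(\hT)\le c_2\,\kappa^2q^2\Bigl(\frac{n_\star}{n}+\sigma^2\Bigr).
\]
\item If the target is flat, then for all $t\ge0$,
\[
\Risk(\Theta(t))\ge1-c_2\,\kappa q\,(1+\sigma)\sqrt{\frac{n}{n_\star}} .
\]
\end{enumerate}
If $\sigma=0$, then (a) does not require \ref{a:over}.
\end{theorem}

Suppose that $L$ and $\kappa$ are bounded and $\sigma=0$. If $n\gg n_\star$, the risk tends
to zero, whatever the condition number of the target. If $n\ll n_\star$, then on a flat
target the network does asymptotically no better than the zero predictor, even with the best
stopping time. In contrast, gradient descent on two layers learns a flat target to any fixed
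accuracy from $O(dr^2)$ samples, given a small enough initialization and a suitable stopping
time \cite{SSX23}. At constant rank, the sample complexities of the two rules on two layers
thus differ by a factor of order $\sqrt d$. A few more layers remove most of this difference.

\begin{corollary}
Assume \ref{a:feedback}--\ref{a:data} with $\sigma=0$, $\kappa=1$ and $r\le d/16$, and let
$L=\lceil\log_2\log_2(d/r)\rceil$. With probability at least $1-c_0e^{-c_1n}$, every limit
point satisfies $\Risk(\hT)\le c\,dr\log^2(d/r)/n$, where $c$ is an absolute constant.
\end{corollary}

This follows from part (a), because $\log_2(d/r)\le q\le2\log_2(d/r)$ and hence
$n_\star\le4dr$.

We can also describe the transition exactly. Let $\Cat_k:=\frac1{k+1}\binom{2k}{k}$ be the
$k$th Catalan number.

\begin{theorem}\label{t:curve}
Fix $L$. Consider a sequence of problems that satisfy \ref{a:feedback}--\ref{a:data}, with
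flat targets and $\sigma=0$, in which $d\to\infty$, $r/d\to0$, $\kappa\to1$ and
$n/n_\star\to\nu\in(0,\infty)$. For every $\gamma>0$, with probability tending to one, every
limit point satisfies
\[
\Bigl\lVert\,\hT-\frac{\nu^{q/2}}{\nu^{q/2}+\Cat_{q/2}}\,\Ts\Bigr\rVert_F\le\gamma .
\]
\end{theorem}

At the critical scale, then, the error consists entirely of shrinkage. For two layers the
theorem gives
\[
\Risk(\hT)=\Bigl(\frac{2d^3r}{n^2+2d^3r}\Bigr)^2+o(1).
\]

With noisy labels, Theorem~\ref{t:threshold} bounds the excess risk only by a multiple of
$\sigma^2$. The next theorem shows that this term can be made to vanish. It allows any target
of rank at most $r$.

\begin{theorem}\label{t:benign}
Assume \ref{a:feedback}--\ref{a:over} with $\sigma>0$, and let
\[
\varepsilon:=\frac{n_\star}{\sigma^2n}+\frac{n}{d^2}+(\kappa-1).
\]
There are constants $c_0,\ldots,c_3$, depending only on $L$, such that if $\varepsilon\le c_0$,
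then with probability at least $1-c_1e^{-c_2\min\{n,d\}}$ every limit point satisfies
\[
\cA\hT=\by\qquad\text{and}\qquad\Risk(\hT)\le c_3\,\sigma^2\varepsilon^{1/(4q)} .
\]
\end{theorem}

For fixed $L$ and $\sigma$, overfitting is therefore benign if $\kappa\to1$ and
$n_\star\ll n\ll d^2$. This range is nonempty whenever $r/d\to0$.

\begin{remark}
Both ends of the range have the right order. For the lower end this is
Theorem~\ref{t:threshold}(b). For the upper end, every interpolant satisfies
$\cA(\Theta-\Ts)=\bxi$, so on the event of Lemma~\ref{l:good} its excess risk is at least
$\sigma^2n/(9d^2)$; this obstruction is due to \cite{MVSS20}. Note also that the interpolant
of minimum Frobenius norm has expected excess risk at least $1-n/d^2$, as it lies in the span
of the $A_i$. A single layer thus cannot overfit benignly in this model.
\end{remark}

Our last result shows that the solution has almost full rank, however small its risk may be.

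\begin{proposition}\label{p:rank}
Assume \ref{a:feedback}, \ref{a:target} and \ref{a:data}, with zero initialization and
$n\le d^2$. Almost surely, every limit point has rank greater than $d-\sqrt n$. In particular,
$\hT\ne\Ts$ whenever $n\le(d-r)^2$.
\end{proposition}

\section{Proof details}\label{s:proofs}

The first three subsections are deterministic. Section~\ref{ss:layers} bounds every layer in
terms of the last one, and Section~\ref{ss:bias} deduces Theorem~\ref{t:bias}.
Section~\ref{ss:comparison} gives conditions under which the factor in that theorem is close to
one, and identifies the limit in that case. Section~\ref{ss:gaussian} collects the properties
of Gaussian measurements, and the last three subsections prove the remaining theorems.

\paragraph{Constants.} The letters $c,c',c_1,\ldots$ denote positive constants whose values may
change between statements. They are absolute in Lemma~\ref{l:good} and in the proof of
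Theorem~\ref{t:threshold}. Elsewhere they may depend on $L$, but on nothing else.
Assumption~\ref{a:feedback} is in force throughout.

\subsection{The last layer controls the network}\label{ss:layers}

The right side of \eqref{e:fa} is polynomial, so there is a unique solution on a maximal time
interval. On this interval define
\[
Z_\ell(t):=\int_0^tE\,(W_{\ell-1}\cdots W_1)^\top\,\mathrm ds,\qquad
M_\ell(t):=\int_0^t\dot Z_\ell Z_\ell^\top\,\mathrm ds,\qquad Z:=Z_1,
\]
and define $\rho(t)\ge0$ by $\nm{W_L(t)}_F=2\rho(t)^{q/2}$. Since $\dot Z=\cA^*\be$, the matrix
$Z$ lies in the range of $\cA^*$, and for every fixed $V$,
\begin{align}\label{e:dual}
\ip{V}{Z(t)}=\int_0^t\ip{\cA V}{\be}\,\mathrm ds .
\end{align}
The identities \eqref{e:invariant} below are a multilayer form of the invariant used in
\cite{LCTA16,BSL18}.

\begin{lemma}\label{l:identities}
We have $W_\ell=W_\ell(0)+F_\ell Z_\ell$ for all $\ell$, and for $\ell<L$,
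\begin{align}\label{e:invariant}
Z_{\ell+1}=Z_\ell W_\ell(0)^\top+M_\ell F_\ell^\top,\qquad
M_\ell+M_\ell^\top=Z_\ell Z_\ell^\top .
\end{align}
Moreover,
\begin{align}\label{e:energy}
2\rho(t)^q+\int_0^t\nm{\be}^2\,\mathrm ds=2\rho(0)^q+\int_0^t\ip{\by}{\be}\,\mathrm ds .
\end{align}
\end{lemma}
\begin{proof}
The first claim is \eqref{e:fa} in integrated form. It gives
$\dot Z_{\ell+1}=\dot Z_\ell W_\ell^\top=\dot Z_\ell W_\ell(0)^\top+\dot Z_\ell Z_\ell^\top F_\ell^\top$,
which integrates to the first identity in \eqref{e:invariant}. The second is the product rule.
Finally, $2\rho^q=\frac12\nm{W_L}_F^2$, and since $F_L=I_d$ its derivative is
\[
\ip{W_L}{E(W_{L-1}\cdots W_1)^\top}=\ip{\Theta}{E}=\ip{\cA\Theta}{\be}=\ip{\by}{\be}-\nm{\be}^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{l:norms}
Let $k_\ell:=2^{\ell-1}$ and $q_\ell:=q/k_\ell$. Then $\rho(0)\le\alpha$, and at all times
\[
\nm{Z}_q\le2(\rho+\alpha),\qquad
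\nm{W_\ell}_{q_\ell}\le2\nm{F_\ell}_{op}(\rho+\alpha)^{k_\ell},\qquad
\nm{\Theta}_p\le\kappa q\,(\rho+\alpha)^{q-1}.
\]
\end{lemma}
\begin{proof}
Let $\beta:=\alpha/(L+1)$ and $z_\ell:=\nm{Z_\ell}_{q_\ell}$. Since $q_\ell\ge2$, we have
$\nm{W_\ell(0)}_{q_\ell}\le\nm{W_\ell(0)}_F\le\beta^{k_\ell}$. For $\ell=L$ this gives
$\rho(0)\le\beta\le\alpha$.

Fix $\ell<L$, so that $q_{\ell+1}=q_\ell/2$. By \ref{a:feedback}, $F_\ell^\top$ has a right
inverse of operator norm at most one. Therefore
\[
\nm{M_\ell F_\ell^\top}_{q_{\ell+1}}\ge\nm{M_\ell}_{q_{\ell+1}}
\ge\tfrac12\nm{M_\ell+M_\ell^\top}_{q_{\ell+1}}
=\tfrac12\nm{Z_\ell Z_\ell^\top}_{q_{\ell+1}}=\tfrac12z_\ell^2 .
\]
By H\"older's inequality (Theorem~\ref{t:holder}),
$\nm{Z_\ell W_\ell(0)^\top}_{q_{\ell+1}}\le z_\ell\beta^{k_\ell}$. So \eqref{e:invariant} gives
$z_\ell^2\le2z_{\ell+1}+2z_\ell\beta^{k_\ell}$, and hence
\[
z_\ell\le\sqrt{2z_{\ell+1}}+2\beta^{k_\ell}.
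\]
Also $z_L=\nm{W_L-W_L(0)}_F\le2\rho^{k_L}+\beta^{k_L}$. Using $x^k+y^k\le(x+y)^k$ for $x,y\ge0$
and $k\ge1$, downward induction on $\ell$ yields
\[
z_\ell\le2\bigl(\rho+(L-\ell+1)\beta\bigr)^{k_\ell}\le2(\rho+L\beta)^{k_\ell}.
\]
The case $\ell=1$ bounds $\nm{Z}_q$. The bound on $W_\ell$ follows from
$\nm{W_\ell}_{q_\ell}\le\beta^{k_\ell}+\nm{F_\ell}_{op}z_\ell$ and $\nm{F_\ell}_{op}\ge1$. Finally,
$\sum_\ell k_\ell=q-1$ and $\sum_\ell1/q_\ell=1/p$, so H\"older's inequality gives
\[
\nm{\Theta}_p\le\prod_{\ell=1}^L\nm{W_\ell}_{q_\ell}\le2^L\kappa\,(\rho+\alpha)^{q-1}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{t:bias}}\label{ss:bias}

We compare the trajectory with a fixed interpolant. For a single layer this is the familiar
argument that bounds the norm within a factor of two; see, for example, \cite{VS21}.

\begin{proof}[Proof of Theorem~\ref{t:bias}]
Let $V$ attain $\Opt(\by)$. By \eqref{e:dual}, \eqref{e:energy} and Lemma~\ref{l:norms},
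\begin{align}\label{e:budget}
2\rho(t)^q+\int_0^t\nm{\be}^2\,\mathrm ds=2\rho(0)^q+\ip{V}{Z(t)}
\le2\alpha^q+2\,\Opt(\by)\,(\rho(t)+\alpha).
\end{align}
If $\rho>\alpha$, then
$\rho^q-\alpha^q\ge(\rho^2-\alpha^2)\rho^{q-2}\ge(\rho+\alpha)(\rho-\alpha)^{q-1}$. So in all cases
\begin{align}\label{e:rho}
\rho(t)\le\Opt(\by)^{1/(q-1)}+\alpha .
\end{align}
By Lemma~\ref{l:norms} the weights are bounded, so the solution exists for all $t\ge0$. By
\eqref{e:budget}, $\nm{\be}^2$ is integrable on $[0,\infty)$. Its derivative is a polynomial in
the weights and hence bounded, so $\be(t)\to0$.

Lemma~\ref{l:norms} and \eqref{e:rho} give
$\nm{\Theta}_p\le\kappa q\,(\Opt(\by)^{1/(q-1)}+2\alpha)^{q-1}$. This proves the claim for zero
initialization, since limit points interpolate. In general, convexity with weights $1-1/q$ and
$1/q$ gives, for $x,y\ge0$,
\[
(x+y)^{q-1}\le\Bigl(1+\frac1{q-1}\Bigr)^{q-2}x^{q-1}+q^{q-2}y^{q-1}\le3x^{q-1}+(qy)^{q-1}.
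\]
We apply this with $y=2\alpha$ and recall the definition of $\omega$ in \eqref{e:params}.
\end{proof}

\subsection{Labels that are hard to fit}\label{ss:comparison}

For a nonzero $v$ in the range of $\cA$, define
\begin{align}\label{e:gamma}
H:=\cA^*v,\qquad R:=\frac{\nm{v}^2}{\nm{H}_q},\qquad
\Gamma:=\frac{\nm{v}^2}{\nm{H}_q^q}\,H(H^\top H)^{q/2-1}.
\end{align}
If $\cA V=v$, then $\ip{H}{V}=\nm{v}^2$, and so $\Opt(v)\ge R$. The singular value decomposition
of $H$ shows that
\begin{align}\label{e:extremal}
\nm{\Gamma}_p=R\qquad\text{and}\qquad\ip{H}{\Gamma}=\nm{v}^2 .
\end{align}
We now suppose that the labels split into a cheap part and a part $v$ for which the bound
$\Opt(v)\ge R$ is almost tight.

\begin{lemma}\label{l:comparison}
There are constants $c_0,c_1$ with the following property. Let $\by=\cA U+v$, with $v$ as above,
and suppose that for some $\eta\in(0,c_0]$,
\begin{align}\label{e:hyp}
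\Opt(v)\le(1+\eta)R,\qquad\nm{U}_p\le\eta R,\qquad\omega\le\eta R,\qquad\kappa\le1+\eta .
\end{align}
Then $\nm{\Theta(t)-U}_p\le(1+c_1\eta^{1/(2q)})R$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Let $\delta:=\eta^{1/q}$, and take $c_0=7^{-q}$, so that $\delta\le1/7$.

\emph{Step 1: normalization.} Put
\[
\rho_\star:=(R/q)^{1/(q-1)},\qquad\Lambda:=2R\rho_\star=2q\rho_\star^q,\qquad
u(t):=\rho(t)/\rho_\star,\qquad a:=\alpha/\rho_\star .
\]
Since $(2qa)^{q-1}=q\omega/R\le q\eta$, we have $a\le\eta^{1/(q-1)}\le\delta$. Since
$\Opt(\by)\le\nm{U}_p+\Opt(v)\le3R$, inequality \eqref{e:rho} gives
$u+a\le(3q)^{1/(q-1)}+2a\le5$. Define
\[
S(t):=\frac1\Lambda\int_0^t\ip{v}{\be}\,\mathrm ds,\qquad
D(t):=\frac1\Lambda\int_0^t\nm{\be}^2\,\mathrm ds .
\]
Dividing \eqref{e:energy} by $\Lambda$ and using \eqref{e:dual},
\[
\frac{u^q}{q}+D=\frac{u(0)^q}{q}+\frac{\ip{U}{Z}}{\Lambda}+S .
\]
By Lemma~\ref{l:norms}, $u(0)^q\le a^q\le\eta$ and $|\ip{U}{Z}|/\Lambda\le\eta(u+a)\le5\eta$. Hence
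$S-D\ge u^q/q-6\eta$. We may therefore define a positive, continuously differentiable function
$w(t)$ by
\begin{align}\label{e:w}
\frac{w^q}{q}=S-D+7\eta .
\end{align}
It satisfies $w^q\ge u^q+q\eta$, so $w\ge\max\{u,\delta\}$. Also $w(0)=(7q\eta)^{1/q}\le3\delta$.

\emph{Step 2: two upper bounds.} If $V$ attains $\Opt(v)$, then $S=\ip{V}{Z}/\Lambda$ by
\eqref{e:dual}. Lemma~\ref{l:norms} gives
\begin{align}\label{e:Supper}
S\le(1+\eta)(u+a)\le w+a+5\eta\le w+6\delta .
\end{align}
The same lemma and the inequality $\eta=\delta^q\le\delta w^{q-1}$ give
\begin{align}\label{e:B}
\frac{\nm{\Theta-U}_p}{R}\le(1+\eta)(u+a)^{q-1}+\eta\le B(w),
\qquad\text{where }B(x):=(1+2\delta)(x+a)^{q-1}.
\end{align}
It thus suffices to show that $w(t)\le1+2q\sqrt\delta$ for all $t$.

\emph{Step 3: dissipation while the network is small.} Let $T$ be the first time at which
$w=1-3\delta$, and note that $w(0)<1-3\delta$. If there is no such time, we are done. For $t\le T$
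we have $w+a\le1-2\delta$, so $B(w)\le1$. Since $\be=v-\cA(\Theta-U)$, inequality \eqref{e:B} gives
\[
\ip{v}{\be}=\nm{v}^2-\ip{H}{\Theta-U}\ge\bigl(1-B(w)\bigr)\nm{v}^2\ge0 .
\]
By the Cauchy--Schwarz inequality,
\[
\nm{\be}^2\ge\frac{\ip{v}{\be}^2}{\nm{v}^2}\ge\bigl(1-B(w)\bigr)\ip{v}{\be}.
\]
That is, $\dot D\ge(1-B(w))\dot S$. Differentiating \eqref{e:w}, we get
$w^{q-1}\dot w=\dot S-\dot D\le B(w)\dot S$. We divide by $B(w)$, integrate over $[0,T]$, and use
$(1+a/x)^{-(q-1)}\ge1-qa/x$:
\[
S(T)\ge\int_{w(0)}^{1-3\delta}\frac{x^{q-1}}{B(x)}\,\mathrm dx
\ge\frac1{1+2\delta}\int_{3\delta}^{1-3\delta}\Bigl(1-\frac{qa}{x}\Bigr)\mathrm dx
\ge\frac{1-6\delta-qa\log(1/\delta)}{1+2\delta}.
\]
Here $a\log(1/\delta)\le\delta\cdot\delta^{1/(q-1)}\log(1/\delta)\le q\delta$. As $q\ge4$, it follows
that $S(T)\ge1-(8+q^2)\delta\ge1-2q^2\delta$. By \eqref{e:w} and $w(T)\le1$,
\begin{align}\label{e:Dlower}
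D(T)\ge1-\frac1q-2q^2\delta .
\end{align}

\emph{Step 4: all later times.} The function $D$ is nondecreasing, so the lower bound
\eqref{e:Dlower} holds for every $t\ge T$. On the other hand, \eqref{e:w} and \eqref{e:Supper} give
$D\le w-w^q/q+13\delta$. Hence, for $t\ge T$,
\[
\frac{w^q}{q}-w+1-\frac1q\le(2q^2+13)\delta\le3q^2\delta .
\]
As a function of $w$, the left side and its derivative vanish at $1$, and its second derivative is
at least $3$ on $[1,\infty)$. So it is at least $(w-1)^2$ when $w\ge1$. This gives
$w\le1+2q\sqrt\delta$, as required.
\end{proof}

An interpolant whose norm is this close to $R$ must be close to the extremizer $\Gamma$.

\begin{lemma}\label{l:stability}
Under the hypotheses of Lemma~\ref{l:comparison}, every limit point satisfies
$\nm{\hT-U-\Gamma}_p\le c\,\eta^{1/(4q)}R$.
\end{lemma}
\begin{proof}
Let $\Delta:=\hT-U$. By Theorem~\ref{t:bias}, $\cA\Delta=v$, so $\ip{H}{\Delta}=\nm{v}^2$. With
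\eqref{e:extremal} and duality, this gives $\nm{(\Delta+\Gamma)/2}_p\ge R$. Both $\nm{\Delta}_p$ and
$\nm{\Gamma}_p$ are at most $(1+c_1\eta^{1/(2q)})R$. Theorem~\ref{t:bcl}, applied to
$X=(\Delta+\Gamma)/2$ and $Y=(\Delta-\Gamma)/2$, yields
\[
R^2+\frac{p-1}{4}\nm{\Delta-\Gamma}_p^2\le\bigl(1+c_1\eta^{1/(2q)}\bigr)^2R^2 ,
\]
and the claim follows.
\end{proof}

\subsection{Gaussian measurements}\label{ss:gaussian}

From now on \ref{a:target} and \ref{a:data} hold. Let
\begin{align}\label{e:lambda}
\lambda:=\frac{\sqrt n}{d^{1/2+1/q}},\qquad\text{so that}\qquad
\lambda\ge\frac1d\quad\text{and}\quad
\nm{\Ts}_p\le r^{1/2-1/q}=\lambda\sqrt{\frac{n_\star}{n}} .
\end{align}
Here we used that a matrix of rank at most $k$ satisfies $\nm{V}_p\le k^{1/2-1/q}\nm{V}_F$. The next
lemma is standard.

\begin{lemma}\label{l:good}
Under \ref{a:over}, there is an event $\cG$ of probability at least $1-c_0e^{-c_1n}$ on which:
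\begin{enumerate}[label=(\roman*)]
\item $\nm{V}_F\le\max\{4\nm{\cA V},\,10\nm{V}_p/\lambda\}$ for all $V\in\R^{d\times d}$;
\item $\frac{d}{2\sqrt n}\nm{v}\le\nm{\cA^*v}_F\le\frac{3d}{2\sqrt n}\nm{v}$ and
$\Opt(v)\le2\lambda\nm{v}$ for all $v\in\R^n$;
\item $\sigma/2\le\nm{\bxi}\le2\sigma$ and $\nm{\by}\le2(1+\sigma)$.
\end{enumerate}
Property (i) holds with this probability even without \ref{a:over}.
\end{lemma}
\begin{proof}
We view $\sqrt n\cA$ as an $n\times d^2$ standard Gaussian matrix. For (i), let
$K:=\{V:\nm{V}_F=1,\ \nm{V}_p\le\lambda/10\}$. If $K$ is empty there is nothing to prove. Otherwise,
for a $d\times d$ standard Gaussian matrix $G$,
\[
\E\max_{V\in K}\ip{G}{V}\le\frac{\lambda}{10}\E\nm{G}_q
\le\frac{\lambda}{10}\,d^{1/q}\cdot2\sqrt d=\frac{\sqrt n}{5}.
\]
By Theorem~\ref{t:gordon} with $s=\sqrt n/4$, with probability at least $1-e^{-n/32}$ we have
$\nm{\cA V}\ge1/\sqrt2-1/5-1/4\ge1/4$ on $K$. Homogeneity gives (i).

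The bounds on $\cA^*$ in (ii) follow from Theorem~\ref{t:ds} with $s=d/4$, since $\sqrt n\le d/4$.
They imply that $\cA V=v$ has a solution with $\nm{V}_F\le2\sqrt n\nm{v}/d$. This solution satisfies
$\nm{V}_p\le d^{1/2-1/q}\nm{V}_F\le2\lambda\nm{v}$. Property (iii) follows from Lemma~\ref{l:chi}, as
the $y_i$ are independent $\mathcal N(0,1+\sigma^2)$ variables.
\end{proof}

On this event, the results of Section~\ref{ss:comparison} take the following form.

\begin{lemma}\label{l:frobenius}
Suppose that $\cG$ occurs. Let $\by=\cA U+v$ with $v\ne0$, let $R$ and $\Gamma$ be as in
\eqref{e:gamma}, and let $c_0$ be the constant of Lemma~\ref{l:comparison}. If $\eta\in(0,c_0]$ and
\[
\max\bigl\{2\lambda\nm{\cA\Gamma-v},\ \nm{U}_p,\ \omega\bigr\}\le\eta R,\qquad\kappa\le1+\eta,
\]
then every limit point satisfies $\nm{\hT-U-\Gamma}_F\le c\,\eta^{1/(4q)}R/\lambda$.
\end{lemma}
\begin{proof}
By (ii), $\Opt(v)\le\nm{\Gamma}_p+\Opt(v-\cA\Gamma)\le(1+\eta)R$, so \eqref{e:hyp} holds. Let
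$V:=\hT-U-\Gamma$. Then $\nm{\cA V}=\nm{v-\cA\Gamma}\le\eta R/(2\lambda)$, and Lemma~\ref{l:stability}
bounds $\nm{V}_p$. Now apply (i).
\end{proof}

It remains to check that $\Gamma$ nearly fits $v$. The dual extremizer at a Gaussian vector plays a
similar role in the norm bounds of \cite{KZSS21}. We need two cases:
\begin{enumerate}[label=(\Roman*)]
\item $\sigma>0$, $v=\bxi$, and $\Pi$ is the identity on $\R^{d\times d}$;
\item $\sigma=0$, $v=\by$, and $\Pi$ is the projection onto the orthogonal complement of $\Ts$.
\end{enumerate}

\begin{lemma}\label{l:fit}
In both cases there is a $d\times d$ standard Gaussian matrix $G$ such that
$\Pi H=\nm{v}\,\Pi G/\sqrt n$. With probability at least $1-e^{-n/2}$,
\[
\nm{\cA\Gamma-v}\le2\nm{\Pi\Gamma}_F .
\]
\end{lemma}
\begin{proof}
In both cases $v$ is independent of $\cA\Pi$, and the range of $\cA(I-\Pi)$ lies in the span of $v$.
Condition on $v$, and let $Q$ be the projection of $\R^n$ onto the orthogonal complement of $v$. By
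rotation invariance, $\sqrt n\,\Pi\cA^*v/\nm{v}$ is a standard Gaussian element of the range of $\Pi$,
and it is independent of $Q\cA\Pi$. This gives $G$, after adding an independent Gaussian multiple of
$\Ts$ in case (II).

The matrix $(I-\Pi)H$ equals $0$ in case (I) and $\nm{v}^2\Ts$ in case (II). So $\Gamma$ is a function
of $v$ and $\Pi H$. By \eqref{e:extremal}, $\ip{\cA\Gamma-v}{v}=0$, and therefore
\[
\cA\Gamma-v=Q\cA\Gamma=(Q\cA\Pi)(\Pi\Gamma).
\]
Given $v$ and $\Pi H$, this vector is $\nm{\Pi\Gamma}_F/\sqrt n$ times a standard Gaussian vector in
dimension $n-1$. Lemma~\ref{l:chi} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{t:threshold}}

\begin{proof}
We work on $\cG$. For (a), we have $\Opt(\by)\le\nm{\Ts}_p+\Opt(\bxi)\le r^{1/2-1/q}+4\lambda\sigma$
and $\omega\le1\le r^{1/2-1/q}$. Theorem~\ref{t:bias} and \eqref{e:lambda} give
\[
\nm{\hT-\Ts}_p\le c\,\kappa q\,\lambda\Bigl(\sqrt{\frac{n_\star}{n}}+\sigma\Bigr).
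\]
Also $\nm{\cA(\hT-\Ts)}=\nm{\bxi}\le2\sigma$. Property (i) of Lemma~\ref{l:good} now proves (a). When
$\sigma=0$, this argument uses only (i).

For (b), we have $\Opt(\by)\le2\lambda\nm{\by}\le4\lambda(1+\sigma)$ and $\omega\le1/d\le\lambda$. By
Theorem~\ref{t:bias}, $\nm{\Theta(t)}_p\le13\,\kappa q(1+\sigma)\lambda$ for all $t$. A flat target has
$\nm{\Ts}_q=r^{1/q-1/2}$, so
\[
\Risk(\Theta(t))\ge1-2\ip{\Theta(t)}{\Ts}\ge1-2\nm{\Theta(t)}_p\nm{\Ts}_q
\ge1-26\,\kappa q(1+\sigma)\sqrt{\frac{n}{n_\star}} .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{t:curve}}

\begin{proof}
Limits and the symbols $o(\cdot)$ and $O(\cdot)$ are understood in probability. We have $n\to\infty$
and $n_\star/d^2=(r/d)^{1-2/q}\to0$. So \ref{a:over} eventually holds, and $\cG$ has probability
tending to one. We use case (II), with $U=0$ and $v=\by$, and begin by computing $\Gamma$ and $R$.

Let $\mu:=\sqrt{dr/n}$. Then $\mu^q=(r/d)(n_\star/n)^{q/2}$, so
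\[
\mu\to0\qquad\text{and}\qquad\frac{d\mu^q}{r}\to\nu^{-q/2}.
\]
By Lemma~\ref{l:fit}, $H=\nm{\by}^2\Ts+\nm{\by}\,\Pi G/\sqrt n$. Hence $\sqrt r\,H=hP+N$, where
\[
P:=\sqrt r\,\Ts,\qquad N:=\nm{\by}\sqrt{\frac rn}\,G,\qquad
h:=\nm{\by}^2-\frac{\nm{\by}\ip{G}{\Ts}}{\sqrt n}.
\]
As the target is flat, $P$ is a partial isometry of rank $r$. We have $\nm{\by}\to1$ and $h\to1$. With
$x:=\Cat_{q/2}\,\nu^{-q/2}$, Theorems~\ref{t:ds} and~\ref{t:mp} give
\[
\nm{N}_{op}=O(\mu),\qquad\nm{N}_q^q=(1+o(1))\,\Cat_{q/2}\,d\mu^q=(x+o(1))\,r .
\]

Write $J:=hP+N$, and expand $(J^\top J)^{q/2}$ and $J(J^\top J)^{q/2-1}$ as sums of products of $hP$,
$N$ and their transposes. There are at most $2^q$ products. Each product that involves both $P$ and
$N$ has rank at most $r$ and operator norm $O(\mu)$, so it has trace $o(r)$ and Frobenius norm
$o(\sqrt r)$. Therefore
\[
\nm{J}_q^q=\Tr\bigl((J^\top J)^{q/2}\bigr)=h^qr+\nm{N}_q^q+o(r)=(1+x+o(1))\,r .
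\]
Moreover $\nm{N(N^\top N)^{q/2-1}}_F^2=O(d\mu^{2q-2})=O(r\mu^{q-2})=o(r)$, and $P(P^\top P)^{q/2-1}=P$.
Hence $\nm{J(J^\top J)^{q/2-1}-P}_F=o(\sqrt r)$. By \eqref{e:gamma},
\[
\Gamma=\frac{\nm{\by}^2\sqrt r}{\nm{J}_q^q}\,J(J^\top J)^{q/2-1}\qquad\text{and}\qquad
R=\frac{\nm{\by}^2\sqrt r}{\nm{J}_q}.
\]
Together with \eqref{e:lambda}, these estimates show that
\begin{align}\label{e:gammalimit}
\Bigl\lVert\Gamma-\frac{\Ts}{1+x}\Bigr\rVert_F\to0,\qquad
\frac R\lambda\to\nu^{-1/2}(1+x)^{-1/q}\in(0,\infty).
\end{align}

In particular $\nm{\Pi\Gamma}_F\to0$, so $\nm{\cA\Gamma-\by}\to0$ by Lemma~\ref{l:fit}. Also
$\omega/\lambda\le d^{-1}\sqrt{n_\star/n}\to0$ and $\kappa\to1$. So for each fixed $\eta\in(0,c_0]$,
the hypotheses of Lemma~\ref{l:frobenius} hold with probability tending to one. When they hold, every
limit point satisfies $\nm{\hT-\Gamma}_F\le c\,\eta^{1/(4q)}R/\lambda$. Since $\eta$ may be taken
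arbitrarily small, \eqref{e:gammalimit} proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{t:benign}}

\begin{proof}
We use case (I), with $U=\Ts$ and $v=\bxi$, so that $H=\nm{\bxi}G/\sqrt n$. We work on the event that
$\cG$ occurs, the bound of Lemma~\ref{l:fit} holds, and $\nm{G}_{op}\le3\sqrt d$. By
Theorem~\ref{t:ds}, this event has probability at least $1-c_1e^{-c_2\min\{n,d\}}$. On it $\cA$ is
onto, so every limit point interpolates by Theorem~\ref{t:bias}.

Property (ii) gives $\nm{G}_F\ge d/2$. Since
$d^{1/q-1/2}\nm{G}_F\le\nm{G}_q\le d^{1/q}\nm{G}_{op}$, we have
\[
\tfrac12\,d^{1/2+1/q}\le\nm{G}_q\le3\,d^{1/2+1/q}.
\]
As $R=\nm{\bxi}\sqrt n/\nm{G}_q$, property (iii) yields $\sigma\lambda/6\le R\le4\sigma\lambda$.
Similarly,
\[
\nm{\Gamma}_F\le\nm{\bxi}\sqrt n\,\frac{\sqrt d\,\nm{G}_{op}^{q-1}}{\nm{G}_q^q}
\le6^q\,\sigma\,\frac{\sqrt n}{d}\le6^q\sigma\sqrt\varepsilon .
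\]
By Lemma~\ref{l:fit}, \eqref{e:lambda} and $\omega\le1\le r^{1/2-1/q}$,
\[
\frac{2\lambda\nm{\cA\Gamma-\bxi}}{R}\le\frac{24\nm{\Gamma}_F}{\sigma}\le24\cdot6^q\sqrt\varepsilon,
\qquad
\frac{\max\{\nm{\Ts}_p,\omega\}}{R}\le\frac6\sigma\sqrt{\frac{n_\star}{n}}\le6\sqrt\varepsilon .
\]
Also $\kappa-1\le\varepsilon$. If $\varepsilon$ is below a small enough constant, then
Lemma~\ref{l:frobenius} applies with $\eta=24\cdot6^q\sqrt\varepsilon$. We conclude that
\[
\nm{\hT-\Ts}_F\le\nm{\Gamma}_F+c\,\eta^{1/(4q)}\frac R\lambda\le c'\sigma\,\varepsilon^{1/(8q)},
\]
and squaring gives the theorem.
\end{proof}

\section{Proof of Proposition~\ref{p:rank}}\label{s:rank}

We show that a limit point has the same rank as some matrix in the span of the measurements, and that
this span contains no nonzero matrix of low rank.

\begin{proof}
Almost surely $\cA$ is onto and $\by\ne0$. So Theorem~\ref{t:bias} applies, and every limit point
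$\hT$ is nonzero. Choose times along which $\Theta(t)\to\hT$ and the weights converge. By
\ref{a:feedback} and Lemma~\ref{l:identities}, the matrices $Z_\ell$ and $M_\ell$ (for $\ell<L$) are
linear functions of the weights, so they converge too. We use the same letters for the limits. Then
$Z$ is in the span of the $A_i$, and
\[
W_\ell=F_\ell Z_\ell,\qquad Z_{\ell+1}=M_\ell F_\ell^\top,\qquad M_\ell+M_\ell^\top=Z_\ell Z_\ell^\top .
\]

Fix $x_0\in\R^d$, and put $x_\ell:=W_\ell x_{\ell-1}$ and $b_\ell:=Z_\ell x_{\ell-1}$. Then
$x_\ell=F_\ell b_\ell$, $b_1=Zx_0$ and $b_L=\hT x_0$. For $\ell<L$ we have $b_{\ell+1}=M_\ell g$, where
$g:=F_\ell^\top F_\ell b_\ell$. If $b_{\ell+1}=0$, then $\nm{Z_\ell^\top g}^2=2g^\top M_\ell g=0$, and so
\[
\nm{F_\ell b_\ell}^2=\ip{b_\ell}{g}=\ip{x_{\ell-1}}{Z_\ell^\top g}=0 .
\]
Thus $b_{\ell+1}=0$ if and only if $b_\ell=0$. It follows that $\hT$ and $Z$ have the same kernel, and
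hence the same rank. In particular $Z\ne0$.

Now let $k\ge0$ be an integer with $k\le d-\sqrt n$. The matrices of rank at most $k$ form an algebraic
set of codimension $(d-k)^2$. For each unit vector $z\in\R^n$, the linear map
$(A_1,\ldots,A_n)\mapsto\sum_iz_iA_i$ is onto. So the semialgebraic set
\[
\Bigl\{(A_1,\ldots,A_n,z):\nm{z}=1,\ \mathrm{rank}\Bigl(\sum_iz_iA_i\Bigr)\le k\Bigr\}
\]
has dimension $nd^2+(n-1)-(d-k)^2<nd^2$. Its projection onto $(A_1,\ldots,A_n)$ therefore has measure
zero. Hence, almost surely, every nonzero matrix in the span of the $A_i$ has rank greater than
$d-\sqrt n$. This applies to $Z$, and so to $\hT$.
\end{proof}

\section{Discussion}\label{s:discussion}

Replacing the transposed weights by fixed matrices weakens the preference of a factorized model for
low rank. What remains is a bias towards a strictly convex Schatten norm. This bias costs samples at
small depth, the exponent of the cost halves with each added layer, and it allows noisy labels to be
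fitted without harm.

Our bounds fix the order of the sample complexity at each fixed depth, but we do not expect the rates
above the threshold to be tight. Theorem~\ref{t:curve} suggests that the noiseless risk decays like
$(n_\star/n)^q$, while Theorem~\ref{t:threshold} gives only $n_\star/n$. We have not optimized the
exponent in Theorem~\ref{t:benign}, and we do not know whether the factor $q$ in Theorem~\ref{t:bias}
is needed. Our lower bound concerns the matrix that the network computes. It does not rule out better
estimates obtained by rescaling or truncating that matrix.

Theorems~\ref{t:curve} and~\ref{t:benign} require $\kappa\to1$, so they cover orthonormal feedback and
Gaussian feedback in wide networks. When $\kappa$ is merely bounded, we have proved only that the excess
risk is $O(n_\star/n+\sigma^2)$. The exact curve at $n\asymp n_\star$ also remains open for noisy labels
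and for targets with unequal singular values. Finally, all of our results concern linear networks in
continuous time. Finite step sizes, and the nonlinear networks of the experiments in \cite{RK24}, will
need further ideas.

\appendix

\section{Matrix inequalities}

\begin{theorem}[H\"older's inequality; see {\cite[Chapter~IV]{Bha97}}]\label{t:holder}
If $s,s_1,\ldots,s_k\ge1$ and $1/s=\sum_j1/s_j$, then $\nm{X_1\cdots X_k}_s\le\prod_j\nm{X_j}_{s_j}$ for
all matrices of compatible sizes. Also $|\ip{X}{Y}|\le\nm{X}_p\nm{Y}_q$.
\end{theorem}

\begin{theorem}[{\cite[Theorem~1]{BCL94}}]\label{t:bcl}
For $1\le p\le2$ and square matrices $X$ and $Y$ of the same size,
\[
\nm{X}_p^2+(p-1)\nm{Y}_p^2\le\Bigl(\frac{\nm{X+Y}_p^p+\nm{X-Y}_p^p}{2}\Bigr)^{2/p}.
\]
\end{theorem}

\section{Concentration inequalities}

A standard Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries. The first statement
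consists of the usual Chernoff bounds for the chi-squared distribution.

\begin{lemma}\label{l:chi}
If $g\in\R^n$ is standard Gaussian, then $\mathbb P[\nm{g}>2\sqrt n]\le e^{-n/2}$ and
$\mathbb P[\nm{g}<\sqrt n/2]\le e^{-n/4}$.
\end{lemma}

\begin{theorem}[{\cite[Theorem~II.13]{DS01}}]\label{t:ds}
Let $G$ be an $m\times k$ standard Gaussian matrix with $k\le m$. Then $\E\nm{G}_{op}\le\sqrt m+\sqrt k$.
For every $s\ge0$, with probability at least $1-2e^{-s^2/2}$, all $k$ singular values of $G$ lie in
$[\sqrt m-\sqrt k-s,\ \sqrt m+\sqrt k+s]$.
\end{theorem}

\begin{theorem}[\cite{Gor88}, combined with Gaussian concentration]\label{t:gordon}
Let $K$ be a nonempty closed subset of the unit sphere of $\R^m$, and let $G\in\R^{n\times m}$ and
$g\in\R^m$ be standard Gaussian. For every $s\ge0$, with probability at least $1-e^{-s^2/2}$,
\[
\min_{x\in K}\nm{Gx}\ge\frac{n}{\sqrt{n+1}}-\E\max_{x\in K}\ip{g}{x}-s .
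\]
\end{theorem}

\begin{theorem}[Marchenko--Pastur moments; see {\cite[Chapter~3]{BS10}}]\label{t:mp}
Let $G$ be a $d\times d$ standard Gaussian matrix, and fix an integer $k\ge1$. As $d\to\infty$,
$d^{-k-1}\Tr\bigl((G^\top G)^k\bigr)\to\Cat_k$ in probability.
\end{theorem}

\end{document}
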